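# CASCADE SPLIT: MINIMAX DATA SPLITTING WITHOUT VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A train–test split should give both subsets nearly the same averages. For $m$ test points in dimension $d$, Hilbert stratification achieves variance of order $m^{-1-2/d}$ for Lipschitz summaries, and improves on this exponent by first selecting the relevant coordinates. We introduce Cascade Split, which needs no selection. On any sample, one randomized split gives sub-Gaussian errors for every Lipschitz summary of $k$ coordinates, whatever $k$ and the coordinates may be. The variance is of order at most $d\,m^{-2}$ for $k=1$, $d^2m^{-2}\log\log m$ for $k=2$, and $d^2m^{-1-2/k}$ for $k\ge3$. For each fixed $k$, lower bounds for all splitting rules show that the design is optimal in both $m$ and $d$. In particular, the iterated logarithm is the exact cost of not knowing which two coordinates matter, already when $d=3$.

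## 1 INTRODUCTION

Held-out evaluation compares averages over a training set and a test set. Under a uniformly random split with $m$ test points, their difference has variance of order $1/m$. This noise comes from the allocation, so a better allocation can reduce it.

Several methods use the geometry of the sample for this purpose. SPlit (Joseph & Vakayil, 2022) optimizes an energy distance. Hilbert Split (Anonymous, 2026) stratifies along a space-filling curve. Its main theorem, which builds on Gerber et al. (2019) and Li et al. (2022), gives variance $O(m^{-1-2/d})$ for Lipschitz summaries. Since irrelevant coordinates weaken the exponent, that method screens variables before it splits. The improved guarantee then covers only summaries of the retained variables, although different models and losses may use different ones. We address two questions.

1. **Control without selection.** Can one split, chosen before the summary is known, have a rate governed by the number $k$ of coordinates that the summary uses?
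2. **The cost of not selecting.** How much must any splitting rule lose against a rule that is told those coordinates?

We answer both. In fixed dimension the loss is a constant factor for every $k\ne2$, and a factor of exact order $\log\log m$ for $k=2$. We also determine its dependence on $d$.

The closest work uses the Gram–Schmidt walk (Bansal et al., 2019; Harshaw et al., 2024) or related kernel thinning methods (Dwivedi & Mackey, 2024; Carrell et al., 2025). In particular, Cytrynbaum (2026) obtains fast rates for additive and bivariate models, up to logarithmic factors. He assumes independent observations with a density bounded above and below, and assignment probability $1/2$. We allow arbitrary samples and test fractions. Our upper bounds for $k\ne2$ follow this line of work with a suitable choice of features. The case $k=2$ needs a new construction, because the Gram–Schmidt covariance bound loses a factor $\log m$ for every kernel (proposition 2.5). To our knowledge, both $\log\log m$ bounds are new. The lower bound is similar in spirit to the three-permutation example of Newman et al. (2012), where orders that are easy to balance separately cannot be balanced together.

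Section 2 states the statistical results. Section 3 gives the two ingredients of the design, and section 4 combines them. All proofs are in appendix A.

## 2 STATISTICAL PROPERTIES OF CASCADE SPLIT

Fix $D_1,\dots,D_n\in[0,1]^d$, with repetitions allowed, and a test size $1\le m\le n/2$. Put $\rho=m/n$. Write $\bar\phi_T$, $\bar\phi_R$ and $\bar\phi_D$ for the unweighted averages of a fixed summary $\phi$ over the test set $T$, the training set $R=T^c$ and the whole sample. All probabilities are conditional on the sample.

For $1\le k\le d$, let $\mathcal F_k(L)$ be the functions on $[0,1]^d$ that are $L$-Lipschitz in Euclidean distance and depend on at most $k$ coordinates. The letters $C,c$ denote positive absolute constants.

### 2.1 THE HILBERT BENCHMARK

Theorem 2.3 of Anonymous (2026) bounds the variances of stratum-weighted test and training averages by

$$(1+2\rho)^2(d+3)L^2m^{-1-2/d}, \tag{1}$$

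and gives a Bernstein tail bound. Without selection, the exponent does not improve even on $\mathcal F_1(L)$: the hard summary in proposition A.1 of that paper is a single coordinate. For $d=2$, (1) already has the best possible order $m^{-2}$. We therefore assume $d\ge3$.

### 2.2 CONCENTRATION BOUNDS WITHOUT SELECTION

Define

$$
r_k=\frac1{m^2}\times
\begin{cases}
\min\{m,\ d\}, & k=1,\\[2pt]
\min\{m,\ d^2\log\log(16+m/d^2)\}, & k=2,\\[2pt]
\min\{km,\ (d^2/k)\,m^{1-2/k}\}, & k\ge3.
\end{cases} \tag{2}
$$

Cascade Split (algorithm 1) receives only the sample and $m$.

**Proposition 2.1 (Conditional unbiasedness).** *Cascade Split returns exactly $m$ test points and includes each observation with probability $\rho$. Hence $\mathbb E\bar\phi_T=\mathbb E\bar\phi_R=\bar\phi_D$. Its expected running time is polynomial in $n$ and $d$ in the real-number model.*

**Theorem 2.2 (Variance and concentration).** *Under Cascade Split, for every $1\le k\le d$ and every $\phi\in\mathcal F_k(L)$,*

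$$\operatorname{Var}(\bar\phi_T),\ \operatorname{Var}(\bar\phi_R)\le CL^2r_k. \tag{3}$$

*For every $t>0$,*

$$\mathbb P\{|\bar\phi_T-\bar\phi_R|\ge t\}\le2\exp\left(-\frac{ct^2}{L^2r_k}\right). \tag{4}$$

**Corollary 2.3 (Approximate structure and Hölder-continuous functions).** *Bounds (3) and (4) hold with $\sigma^2$ in place of $L^2r_k$ in the following cases.*

*(a) $\phi=\phi_0+\sum_{\ell\ge1}\phi_\ell$ is a finite sum with $\phi_0$ bounded and $\phi_\ell\in\mathcal F_{k_\ell}(L_\ell)$, and*
$$\sigma=\|\phi_0\|_\infty m^{-1/2}+\sum_{\ell\ge1}L_\ell\sqrt{r_{k_\ell}}.$$

*(b) $\phi$ depends on $k$ coordinates and is $\alpha$-Hölder with constant $L$, where $0<\alpha\le1$, and $\sigma^2=L^2(mr_k)^\alpha/m$.*

Taking $k=d$ recovers (1), including its factor $d$, up to an absolute constant. The tail is now sub-Gaussian, and no weights are needed when $m$ does not divide $n$. For every $k<d$, the same split improves the power of $m$. By part (a), it also keeps the worst-case order of random splitting on arbitrary bounded summaries.

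### 2.3 OPTIMALITY AMONG ALL SPLITTING RULES

**Theorem 2.4 (Minimax lower bound).** *For all $d\ge3$, $1\le k\le d$ and $1\le m\le n/2$, there is a sample on which every random or deterministic test set of size $m$ satisfies*

$$\sup_{\phi\in\mathcal F_k(1)}\mathbb E(\bar\phi_T-\bar\phi_R)^2\ge\frac ck\,r_k. \tag{5}$$

Thus $r_k$ is the minimax rate for each fixed $k$, uniformly in $n$, $m$ and $d$. With three coordinates, any one pair can be balanced at rate $m^{-2}$. The best rate for all three pairs together is $m^{-2}\log\log m$.

**Proposition 2.5 (Kernels and unknown directions).**

*(a) Suppose the first two coordinates of the sample form the $N\times N$ midpoint grid, with $n=N^2\ge4$. For every positive definite $n\times n$ matrix $\Gamma$ with diagonal entries at most one, some $\phi\in\mathcal F_2(1)$ has a vector of sample values satisfying $\phi^\top\Gamma^{-1}\phi\ge c\log n$.*

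*(b) If $\mathcal F_1(1)$ is replaced by the 1-Lipschitz functions of one arbitrary linear projection, the minimax risk is at least $(c/d)\,m^{-1-2/d}$.*

The quantity in (a) is the variance bound of Harshaw et al. (2024) for a signed sum under the Gram–Schmidt walk with Gram matrix $\Gamma$. No kernel in that bound can therefore give theorem 2.2. Part (b) shows that unknown coordinates cannot be replaced by unknown directions.

## 3 BALANCING GEOMETRY

The design rounds the vector $(\rho,\dots,\rho)$ to the indicator of $T$ in several rounds. Each round balances low frequencies exactly, balances a band of middle frequencies approximately, and leaves higher frequencies to randomization.

### 3.1 IDENTIFYING THE FREQUENCY BANDS

For a set $A$ of $k$ coordinates and $\omega\in\{0,1,2,\dots\}^A$, let

$$e_\omega(z)=\prod_{j\in A:\ \omega_j>0}\sqrt2\cos(\pi\omega_jz_j).$$

These functions form an orthonormal basis of $L^2([0,1]^A)$, and $e_\omega^2\le2^k$. We use the following classical facts.

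**Lemma 3.1 (Cosine approximation).** *Let $\phi$ be $L$-Lipschitz on $[0,1]^A$, with coefficients $\hat\phi_\omega$. Then $\sum_\omega\|\omega\|_2^2\hat\phi_\omega^2\le L^2$. For each integer $h\ge1$ there are multipliers $|\tau_\omega|\le1$ such that*

$$\Big\|\phi-\sum_{\|\omega\|_\infty<h}\tau_\omega\hat\phi_\omega e_\omega\Big\|_\infty^2\le\frac{CL^2k}{h^2}.$$

For a budget $u>0$, define the frequency cutoff

$$h_k(u)=\max\left\{1,\left\lfloor\frac{k\,u^{1/k}}{22d}\right\rfloor\right\}.$$

Since $\binom dk\le(ed/k)^k$,

$$h_k(u)\ge\frac{k\,u^{1/k}}{44d},\qquad\text{and}\qquad\binom dk h_k(u)^k\le8^{-k}u\quad\text{if }h_k(u)\ge2. \tag{6}$$

### 3.2 CONSTRUCTING THE CONSTRAINED WALK

Call an entry *fractional* if it lies in $(0,1)$.

**Lemma 3.2 (Rounding with exact constraints).** *Let $|I|\le u$ and $x\in(0,1)^I$. Let $V\subseteq\mathbb R^I$ be a subspace of dimension at most $q$ that contains the constants. Let $y_i$, $i\in I$, be Euclidean vectors of norm at most one. There is a random $x'\in[0,1]^I$, computable in expected polynomial time, with $\mathbb Ex'=x$, $x'-x\perp V$, and the following properties.*

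*(i) At most $32q\log(e+u/q)$ entries of $x'$ are fractional. If $V$ consists only of constants, at most one is fractional.*

*(ii) For all $f\in\mathbb R^I$, $g\in V$ and vectors $\theta$,*

$$\mathbb Ee^{\langle f,x'-x\rangle}\le e^{40N^2},\qquad N^2=\sum_{i\in I}\big(f_i-g_i-\langle\theta,y_i\rangle\big)^2+\|\theta\|_2^2. \tag{7}$$

The walk combines the exact constraints of the cube method (Deville & Tillé, 2004) with the pivots of the Gram–Schmidt walk. The constraints can make a pivot expensive to move. We then set it aside, and we choose pivots so that this happens rarely.

## 4 ALGORITHM OF CASCADE SPLIT

### 4.1 BUDGETS AND FEATURES

Put $\kappa=1000+\log(1+m/d^2)$, and let $j$ be the least integer with $2^jm\ge n$. The budgets are

$$2^jm,\ \dots,\ 4m,\ 2m,\ m,\ m/\kappa,\ m/\kappa^2,\ \dots, \tag{8}$$

ending with the first term below one. Each pair of consecutive budgets $u>u'$ defines a round. In that round set

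$$\gamma=\min\{1,2m/u'\},\qquad a_k=h_k(u'/\kappa),\qquad b_k=\begin{cases}h_2(\kappa u),&k=2,\\ h_k(u),&k\ne2.\end{cases}$$

Let $V$ be spanned by the vectors $(e_\omega(D_i))_i$, over all nonempty coordinate sets $A$ and all $\omega$ with $\|\omega\|_\infty<a_{|A|}$. It contains the constants. For sets of size $k$, define the band and its weight by

$$\Omega_k=\{\omega:\ a_k\le\|\omega\|_\infty<b_k\},\qquad W_k=4^k\binom dk\sum_{\omega\in\Omega_k}\|\omega\|_2^{-2}.$$

The feature vector $y_i$ has one entry

$$\frac{e_\omega(D_i)}{\|\omega\|_2\sqrt{W_k}} \tag{9}$$

for each $k$, each $A$ of size $k$ and each $\omega\in\Omega_k$. Then $\|y_i\|_2^2\le\sum_k2^{-k}\le1$.

### 4.2 SEQUENTIAL ROUNDING

**Algorithm 1** Cascade Split

**Require:** Sample $D_1,\dots,D_n$ and test size $1\le m\le n/2$

1. Set $x\leftarrow(\rho,\dots,\rho)$.
2. For each pair $u>u'$ of consecutive budgets in (8):
   - Form $\gamma$, $V$ and the vectors $y_i$. Put $I=\{i:0<x_i<\gamma\}$.
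   - Apply lemma 3.2 to $(x_i/\gamma)_{i\in I}$, with $V$ restricted to $I$.
   - Replace $(x_i)_{i\in I}$ by $\gamma$ times the result.
3. Return $T=\{i:x_i=1\}$ and $R=T^c$.

The choice of $\kappa$ explains the iterated logarithm. For $k=2$, the bands of the later rounds have bounded overlap, so together they cost $d^2\log\kappa$. The frequencies above the band cost $d^2/\kappa$ per round. Taking $\kappa$ at least as large as the number of rounds that matter makes their total $O(d^2)$.

## 5 CONCLUSION

One split attains the minimax rate on every class $\mathcal F_k(L)$, on arbitrary samples and for every test fraction up to $1/2$. In fixed dimension, knowing the relevant coordinates saves only a constant factor, except for pairs, where it saves a factor of order $\log\log m$.

The absolute constants are not optimized and are larger than those in (1). When $k$ grows, the upper and lower bounds differ by a factor of order $k$. As with (1), the results concern fixed summaries and give no guarantee on train–test separation.

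## REFERENCES

Anonymous. Hilbert Split: Geometry-aware data splitting for generalization assessment. Submission to ICLR 2027, 2026.

N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta*, 1959.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 15, 2019.

A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. *ICML*, 2025.

M. Cytrynbaum. The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057, 2026.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91, 2004.

R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

X. Fang. *The Cauchy integral of Calderón and analytic capacity*. PhD thesis, Yale University, 1990.

B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

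M. Gerber, N. Chopin, and N. Whiteley. Negative association, ordering and convergence of resampling methods. *Annals of Statistics*, 47, 2019.

C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

V. R. Joseph and A. Vakayil. SPlit: An optimal method for data splitting. *Technometrics*, 64, 2022.

Y. Li, W. Wang, K. Deng, and J. S. Liu. Stratification and optimal resampling for sequential Monte Carlo. *Biometrika*, 109, 2022.

A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: A counterexample and some consequences. *FOCS*, 2012.

M. J. D. Powell and M. A. Sabin. Piecewise quadratic approximations on triangles. *ACM Transactions on Mathematical Software*, 3, 1977.

## A PROOFS AND FURTHER STATISTICAL PROPERTIES

Write $S(\phi)=\sum_{i\in T}\phi(D_i)-\rho\sum_i\phi(D_i)$. When $|T|=m$,

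$$\bar\phi_T-\bar\phi_D=\frac{S(\phi)}m,\qquad\bar\phi_R-\bar\phi_D=-\frac{S(\phi)}{n-m},\qquad\bar\phi_T-\bar\phi_R=\frac{S(\phi)}{m(1-\rho)}. \tag{10}$$

A real Lipschitz function on a subset of a cube extends to the cube with the same constant. We use this fact without further comment.

### A.1 COSINE APPROXIMATION

The extension of $\phi$ that is even and 2-periodic in each variable is $L$-Lipschitz. Parseval's identity for its gradient gives $\pi^2\sum\|\omega\|_2^2\hat\phi_\omega^2\le L^2$.

The Jackson kernel provides an even probability density on $[-1,1]$ that is a 2-periodic trigonometric polynomial of degree less than $h$ and has second moment at most $C/h^2$. Convolve the extension with it in each variable. This multiplies the coefficients by numbers $|\tau_\omega|\le1$, which vanish when $\|\omega\|_\infty\ge h$. It changes each value by at most $L\sqrt{Ck}/h$. This proves lemma 3.1. □

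### A.2 THE CONSTRAINED WALK

The bound in lemma 3.2(i) increases with $q$, so take $q=\dim V$. Define an inner product through the norm

$$\|v\|_*^2=\|v\|_2^2+\Big\|\sum_iv_iy_i\Big\|_2^2.$$

For $U\subseteq I$, let $E(U)$ be the vectors that vanish outside $U$ and are orthogonal to $V$ in the Euclidean sense. Say that $U$ *supports* $p\in U$ if some $v\in E(U)$ has $v_p=1$ and $\|v\|_*^2\le8$. Enlarging $U$ preserves this property.

**Choice of pivot.** We first show that every set fails to support fewer than $2q$ of its members. Otherwise let $F$ be the set of unsupported members, with $|F|\ge2q$, and let $P$ be the Euclidean projection onto $E(F)$. Its trace is at least $|F|/2$. Its columns $P_{\cdot p}$ satisfy

$$\sum_{p\in F}\|P_{\cdot p}\|_*^2\le\sum_{p\in F}(1+\|y_p\|_2^2)\le2|F|,\qquad\sum_{p\in F}P_{pp}^2\ge\frac{|F|}4.$$

Hence some $p$ with $P_{pp}>0$ has $\|P_{\cdot p}/P_{pp}\|_*^2\le8$, a contradiction.

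We now use a symmetry argument as in the sampling lemma of Gärtner & Welzl (2001). Suppose $|U|>4q$. Choose $p\in U$ uniformly. From the remaining indices, choose uniformly at random

$$\lfloor(|U|-1)/(4q)\rfloor\ge|U|/(8q)$$

disjoint blocks of size $4q$. Call a block $B$ good if $B\cup\{p\}$ supports $p$. Given $B\cup\{p\}$, the index $p$ is uniform in it, so $B$ is good with probability at least $1/2$. With probability at least $1/3$, at least a quarter of the blocks are therefore good. Repeat the draw until this happens. The resulting pivot has at least $|U|/(32q)$ disjoint good blocks.

**The walk.** Start with $U=I$. While $|U|>4q$, choose a pivot $p$ as above and run one *phase*. A phase repeats the following step as long as $p\in U$ and $U$ supports $p$:

- Let $v$ minimize $\|v\|_*$ over $v\in E(U)$ with $v_p=1$.
- Move $x$ to one of the two endpoints of $\{x+\delta v:\delta\in\mathbb R\}\cap[0,1]^I$, with probabilities that make $\mathbb E\delta=0$.
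- Delete from $U$ every index whose entry has reached $0$ or $1$.

If $p$ is still in $U$ when the phase ends, delete it and call it *set aside*.

The process is a martingale with increments orthogonal to $V$. Each step deletes an index, so there are at most $|I|$ steps. Steps and support tests are least-squares problems, which gives the running time.

**Fractional entries.** A pivot is set aside only after each of its good blocks has lost an index. Such a phase multiplies $|U|$ by at most $1-1/(32q)$. If there are $a\ge1$ such phases, the last begins with

$$4q<|U|\le u\,e^{-(a-1)/(32q)}.$$

Thus $a\le1+32q\log(u/(4q))$. The number of fractional entries at the end is at most $4q+a\le32q\log(e+u/q)$, and this also holds when $a=0$.

If $V$ consists of constants, any set with at least two members supports each of them, because a difference of two standard basis vectors has squared $*$-norm at most 6. In this case choose pivots arbitrarily and continue until $|U|\le1$. A pivot can be set aside only when it is the last member of $U$. This proves (i).

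**Orthogonality.** The rest of the proof adapts the phase analysis of Bansal et al. (2019). In one phase, let $U_t$, $v_t$ and $\delta_t$ be the set, direction and step at time $t$. Put $w_1=v_1$ and $w_t=v_t-v_{t-1}$.

By minimality, $v_t$ is $*$-orthogonal to $E(U_t\setminus\{p\})$. The sets decrease, so the same holds for $w_t$. Every later vector $w$, in this phase or a subsequent one, belongs to $E(U_t\setminus\{p\})$. Hence all the vectors $w$ of the walk are mutually $*$-orthogonal. Within a phase they sum to the last direction used, so $\sum_t\|w_t\|_*^2\le8$.

For a phase, put $A_t=\sum_{s\le t}|\langle f,w_s\rangle|$, with final value $A$. On $E(I)$, Cauchy–Schwarz gives $|\langle f,v\rangle|\le N\|v\|_*$. Applying Cauchy–Schwarz within each phase and then Bessel's inequality shows that, on every run,

$$\sum_{\text{phases}}A^2\le8\sum_{w\ne0}\frac{\langle f,w\rangle^2}{\|w\|_*^2}\le8N^2. \tag{11}$$

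**Exponential moment.** In one phase, let $Y_t=\sum_{s\le t}\delta_s\langle f,v_s\rangle$, with final value $Y$. Any sum of consecutive steps $\delta_s$ is a change in $x_p$ and lies in $[-1,1]$. Summation by parts gives $|Y_t|\le A_t$.

The number $A_t$ is known before $\delta_t$ is drawn. Therefore

$$Y'=\sum_t\delta_t\langle f,v_t\rangle\,\mathbf 1\{A_t\le1/2\}$$

has mean zero given the start of the phase, and $|Y'|\le1/2$. If $A\le1/2$, then $Y=Y'$ and $e^{Y-5A^2}\le e^{Y-Y^2}\le1+Y'$. If $A>1/2$, then $e^{Y-5A^2}\le e^{-3/4}<1/2\le1+Y'$.

Thus $e^{Y-5A^2}$ has conditional mean at most one in every phase. Multiplying over the phases and using (11) proves (7). □

### A.3 CONDITIONAL UNBIASEDNESS

Each round preserves $\mathbb Ex$ and $\sum_ix_i=m$. We show that a round starting with at most $u$ fractional entries ends with at most $u'$.

Suppose some $a_k\ge2$, and put $q=u'/\kappa$. By (6), $q\ge16$ and $\dim V\le1+q/7\le q$. Also $u/q\le\kappa^2$. Since $\kappa\ge1000$, the number of entries left in $(0,\gamma)$ is at most

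$$32\,\frac{u'}\kappa\log(e+\kappa^2)\le\frac{u'}2.$$

Suppose instead that every $a_k=1$. Then at most one entry is left in $(0,\gamma)$. If $\gamma=1$, none is left, because the total is an integer. If $\gamma<1$, then $u'>2m$, so the bound $u'/2$ holds again.

Finally, when $\gamma<1$, at most $m/\gamma=u'/2$ entries are at least $\gamma$. This proves the claim. The last budget is below one, so the final $x$ is the indicator of a set of size $m$, and $\mathbb P(i\in T)=\rho$.

There are $O(\log n)$ rounds. By (6), each uses $O(\kappa n)$ cosine functions. This proves proposition 2.1. □

### A.4 VARIANCE AND CONCENTRATION

Apply (7) conditionally in each round to $f_i=\lambda\gamma\phi(D_i)$. If $N_u^2$ is a deterministic bound on $N^2$ for $\phi$ in the round starting at budget $u$, then for every real $\lambda$,

$$\mathbb Ee^{\lambda S(\phi)}\le\exp\Big(40\lambda^2\sum_u\gamma^2N_u^2\Big). \tag{12}$$

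By (10) and Chernoff's method, it suffices to bound this sum by $CL^2m^2r_k$. Call a round *early* if $u>m$ and *late* otherwise. Early rounds have $\gamma\le4m/u$, so their values of $\gamma^2$ have bounded sum. Late rounds have $\gamma=1$.

**A bound for all summaries.** Taking $g$ constant and $\theta=0$ permits $N_u^2=u\,(\sup\phi-\inf\phi)^2$. Since $\sum_u\gamma^2u\le Cm$, the sum in (12) can be taken to be at most

$$Cm\,(\sup\phi-\inf\phi)^2. \tag{13}$$

For $\phi\in\mathcal F_k(L)$ this is at most $CL^2km$, which gives the first term of each minimum in (2).

**Use of the bands.** Choose a set of $k$ coordinates containing those used by $\phi$, and apply lemma 3.1 with $h=b_k$. The terms with $\|\omega\|_\infty<a_k$ belong to $V$. The other terms are represented by the features (9). We may therefore take

$$N_u^2=\frac{CL^2k\,u}{b_k^2}+W_k\,\mathcal E_u,\qquad\mathcal E_u=\sum_{\omega\in\Omega_k}\|\omega\|_2^2\hat\phi_\omega^2\le L^2. \tag{14}$$

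In a late round, $\Omega_k$ is contained in $\{h_k(u/\kappa^2)\le\|\omega\|_\infty<h_k(\kappa u)\}$. Each frequency thus belongs to at most three late bands, and

$$\sum_u\gamma^2\mathcal E_u\le CL^2. \tag{15}$$

**The case $k=1$.** Here $W_1\le Cd$, and (6) gives $u/b_1^2\le C\min\{u,d^2/u\}$. Consecutive budgets differ by a factor of at least two, so these minima sum to at most $Cd$. With (15), the total is at most $CL^2d$.

**The case $k=2$.** There are $2i+1$ frequencies with $\|\omega\|_\infty=i$, and $b_2/a_2\le2\kappa^{3/2}$. Hence $W_2\le Cd^2\log\kappa$. By (15), the second terms in (14) contribute at most $CL^2d^2\log\kappa$.

For the first terms, (6) gives $u/b_2^2\le C\min\{u,d^2/\kappa\}$. Their contributions are as follows.

- The early rounds contribute at most $CL^2d^2/\kappa$.
- At most $1+\log(1+m/d^2)\le\kappa$ late rounds have $u\ge d^2$. Together they contribute at most $CL^2d^2$.
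- The remaining budgets sum to at most $2d^2$ and contribute at most $CL^2d^2$.

Since $\log\kappa\le C\log\log(16+m/d^2)$, the required bound follows.

**The case $k\ge3$.** At most $k(i+1)^{k-1}$ frequencies have $\|\omega\|_\infty=i$, so $\sum_{\Omega_k}\|\omega\|_2^{-2}\le4k\,b_k^{k-2}$. If the band is nonempty, then $b_k\ge2$, and (6) gives $W_k\le4k2^{-k}u/b_k^2$. In either case,

$$N_u^2\le\frac{CL^2k\,u}{b_k^2}\le CL^2\frac{d^2}k\,u^{1-2/k}.$$

Because $1/3\le1-2/k<1$, we have $\sum_u\gamma^2u^{1-2/k}\le Cm^{1-2/k}$ with an absolute constant. This proves theorem 2.2. □

*Proof of corollary 2.3.* By Hölder's inequality, the sub-Gaussian parameter of a sum is at most the sum of the parameters. Together with (12) and (13), this gives (a).

For (b), put $\phi_s(z)=\inf_{z'}\{\phi(z')+Ls^{\alpha-1}\|z-z'\|_2\}$. Then $\phi_s\in\mathcal F_k(Ls^{\alpha-1})$ and $0\le\phi-\phi_s\le Ls^\alpha$. Apply (a) with $s=\sqrt{mr_k}$. □

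### A.5 LOWER BOUNDS FROM ORTHOGONAL VALUES

We average over random summaries, following Bakhvalov (1959).

**Lemma A.1.** *Let $z_0,\dots,z_M\in[0,1]^d$ with $M\le m$. Let $\Phi$ be a random sum of at most three functions from a class $\mathcal F$. Suppose $\mathbb E\Phi(z_\ell)\Phi(z_{\ell'})=0$ whenever $\ell\ne\ell'$. Then there is a sample on which every splitting rule satisfies*

$$\sup_{\phi\in\mathcal F}\mathbb ES(\phi)^2\ge\frac1{144}\sum_{\ell=1}^M\mathbb E\Phi(z_\ell)^2.$$

*Proof.* Place a group of $\lfloor n/(2m)\rfloor$ observations at each of $z_1,\dots,z_M$, and the rest at $z_0$. Let $\eta_\ell$ be the number of test points in group $\ell$ minus $\rho$ times the size of the group. Since $\rho\lfloor1/(2\rho)\rfloor\in[1/4,1/2]$, every $T$ has $|\eta_\ell|\ge1/4$ for $\ell\ge1$. For fixed $T$,

$$\mathbb E_\Phi S(\Phi)^2=\sum_{\ell=0}^M\eta_\ell^2\,\mathbb E\Phi(z_\ell)^2\ge\frac1{16}\sum_{\ell=1}^M\mathbb E\Phi(z_\ell)^2.$$

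For fixed $\Phi$, we have $\mathbb E_TS(\Phi)^2\le9\sup_{\mathcal F}\mathbb ES(\phi)^2$. Averaging both inequalities proves the lemma. □

Let $H$ be the largest power of two not exceeding $d/k$, and let $\chi$ be an $H\times H$ Hadamard matrix. Write $[H]=\{1,\dots,H\}$. Label $kH$ coordinates by $(l,a)\in[k]\times[H]$, and set all other coordinates to $1/2$.

Given $1\le M\le m$, put $h=\lceil M^{1/k}/H\rceil$ and choose $M$ distinct labels $(s,p)\in[H]^k\times[h]^k$. The point with label $(s,p)$ has coordinate $(l,a)$ equal to

$$\frac12+\chi_{s_la}\frac{2p_l-1}{4h}.$$

Let $z_0$ be the center of the cube.

Draw $a_1,\dots,a_k$ independently and uniformly from $[H]$, and draw independent fair signs $\varepsilon_p$. The function $\Phi$ uses the $k$ coordinates $(l,a_l)$. When these equal $\frac12+\sigma_l\frac{2p_l-1}{4h}$ with $\sigma_l=\pm1$, its value is $\varepsilon_p\prod_l\sigma_l/(4h)$. At the center its value is zero.

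Distinct grid points are at distance at least $1/(2h)$ from each other and at least $1/(4h)$ from the center. Hence $\Phi$ extends to a member of $\mathcal F_k(1)$. Its value at label $(s,p)$ is $\varepsilon_p\prod_l\chi_{s_la_l}/(4h)$. These values are orthogonal, so lemma A.1 gives the lower bound $cM/h^2$.

For $k\ge3$, take $M=m$. The bound is at least

$$c\min\{m,(d/k)^2m^{1-2/k}\}=c\,m^2r_k/k.$$

For $k\le2$, take $M=\min\{m,H^k\}$, so that $h=1$. The bound is then at least $c\min\{m,d^k\}$. By (10), this proves theorem 2.4 for $k\ne2$, and for $k=2$ when $m/d^2$ is at most any fixed constant.

### A.6 THE ITERATED LOGARITHM

**Lemma A.2.** *For every sufficiently large integer $j$, there are a set $\Xi\subset[0,3]^3$ of at most $2^{6\cdot4^j}$ points and random functions $g_{12},g_{13},g_{23}:\mathbb R^2\to[-C,C]$, always $C$-Lipschitz, such that the variables*

$$G(\xi)=g_{12}(\xi_1,\xi_2)+g_{13}(\xi_1,\xi_3)+g_{23}(\xi_2,\xi_3),\qquad\xi\in\Xi,$$

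*are orthogonal and satisfy $\sum_{\xi\in\Xi}\mathbb EG(\xi)^2\ge j/16$.*

We stack narrow spikes across many scales. This resembles the examples of Fang and Jones, in which the sup-norm errors of affine approximation to a Lipschitz function fail to be square summable (see Fang, 1990). Here the spikes are divergence-free vector fields, which lets three coordinates isolate each one.

*Proof.* **One spike.** We use the interpolation theorem of Powell & Sabin (1977). Given values and gradients at the vertices of a triangulation, it provides a $C^1$ interpolant that is piecewise quadratic on a finite refinement. If the data at the vertices of a triangle come from one quadratic polynomial, the interpolant equals that polynomial on the triangle.

Triangulate the grid of mesh $1/2$ on $[-2,2]^2$. Use the data of $(x,y)\mapsto y$ at the vertices in $[-1/2,1/2]^2$, and zero data elsewhere. For the interpolant $\Psi$, extended by zero, put $w=(\partial_y\Psi,-\partial_x\Psi)$. This field is continuous, piecewise affine and divergence-free. It equals $(1,0)$ on $[-1/2,1/2]^2$ and vanishes outside $(-1,1)^2$. Define

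$$\psi(z)=2^{-j}\sum_{i=0}^{j-1}w(2^iz).$$

The gradients of the summands have disjoint supports up to null sets. Therefore

$$\psi(0)=(j2^{-j},0),\qquad|\nabla\psi|\le C,\qquad\int|\nabla\psi|^2\le Cj4^{-j}. \tag{16}$$

The field $\psi$ is locally affine away from $O(j)$ segments of total length $O(1)$.

**Many scales.** Put $B=8^j$ and $J=\lfloor4^j/j\rfloor$. At level $l=0,\dots,J-1$, divide $[0,1]^2$ into closed squares of side $B^{-l}$. There are at most $B^{2J}\le2^{6\cdot4^j}$ squares in all. For a square $Q$ with center $z_Q$ and half-side $s_Q$, let

$$\psi_Q(z)=s_Q\,\psi\big((z-z_Q)/s_Q\big).$$

Call $Q$ *regular* if $\psi_{Q'}$ is affine on $Q$ for every strict ancestor $Q'$. A spike $\psi_{Q'}$ is non-affine on only $O(B+j)=O(B)$ of the $B^2$ children of $Q'$. At each level, the irregular squares therefore have total area at most $CJ/B$. This is at most $1/4$ for large $j$.

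Let $\varepsilon_Q$ be independent fair signs, and let $K$ be a constant chosen below. Start from $F_0=0$. On a regular square $Q$ of level $l$, the field $F_l$ will be affine. Call such a square *live* if $|\nabla F_l|\le K$ on it, and put

$$F_{l+1}=F_l+\sum_{Q\text{ live at level }l}\varepsilon_Q\psi_Q.$$

By induction, $|\nabla F_l|\le K+C$ almost everywhere. Thus $F=F_J$ is always bounded and Lipschitz, with constants depending only on $K$.

Independence of the new signs and (16) give

$$\mathbb E\int|\nabla F_l|^2\le CJj4^{-j}\le C,$$

with $C$ independent of $K$. By Markov's inequality, we can fix an absolute $K$ for which the expected area of $\{|\nabla F_l|>K\}$ is at most $1/4$. The live squares at each level then have expected total area at least $1/2$.

**Isolating a spike.** Write $F=(F^1,F^2)$ and define

$$
\begin{aligned}
g_{12}(\xi_1,\xi_2)&=F^1(\xi_1,\xi_2)+F^2(\xi_1,\xi_2),\\
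g_{13}(\xi_1,\xi_3)&=-F^2(\xi_1,\xi_3-\xi_1),\\
g_{23}(\xi_2,\xi_3)&=-F^1(\xi_3-\xi_2,\xi_2).
\end{aligned}
$$

For each regular square $Q$, with center $(x,y)$ and half-side $s$, include $\xi_Q=(x,y,x+y+s)$ in $\Xi$. This set is not random. We have

$$G(\xi_Q)=F^1(x,y)-F^1(x+s,y)+F^2(x,y)-F^2(x,y+s). \tag{17}$$

Consider the contribution of each spike to (17).

- A coarser spike is affine and divergence-free on $Q$, so it contributes zero.
- Another spike of the same level vanishes on $Q$.
- Since $B$ is even, the three evaluation points are vertices of every finer grid. All finer spikes vanish there.
- The spike $\psi_Q$ equals $(sj2^{-j},0)$ at the center and vanishes at the two edge midpoints.

Consequently

$$G(\xi_Q)=\varepsilon_Q\,\mathbf 1\{Q\text{ live}\}\,s_Q\,j2^{-j}.$$

Whether $Q$ is live depends only on signs at coarser levels, so these variables are orthogonal. The area of $Q$ is $4s_Q^2$. Hence

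$$\sum_Q\mathbb EG(\xi_Q)^2\ge\frac{J\,j^24^{-j}}8\ge\frac j{16}.\qquad\square$$

*Completion of the proof of theorem 2.4.* Let $k=2$. By appendix A.5, we may assume that $m/d^2$ exceeds a large constant. Take the largest $j$ with $2^{6\cdot4^j}\le m/d^2$. Then lemma A.2 applies, and $j\ge c\log\log(16+m/d^2)$.

Let $H$ be the largest power of two not exceeding $\max\{1,d/4\}$, and let $\chi$ be a Hadamard matrix of order $H$. Encode a sign $\sigma$ and a number $v\in[0,3]$ by

$$\iota(\sigma,v)=\tfrac12+\sigma(1+v)/8\in[0,1].$$

For each $(\xi,s,t)\in\Xi\times[H]^2$, form a point with four groups of $H$ coordinates:

$$\iota(\chi_{sa},\xi_1),\qquad\iota(\chi_{tb},\xi_2),\qquad\iota(\chi_{tb},\xi_3),\qquad\iota(\chi_{sa},\xi_3),\qquad a,b\in[H].$$

When $d=3$, we have $H=1$, so the last two groups coincide and share one coordinate. Set unused coordinates to $1/2$, and let $z_0$ be the center. There are $H^2|\Xi|\le m$ points besides $z_0$.

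Draw $a$ and $b$ independently and uniformly, independently of the functions in lemma A.2. They select one coordinate in each group. Define a function of the selected coordinates of groups 1 and 2 by

$$\big(\iota(\sigma,v),\iota(\sigma',v')\big)\longmapsto\sigma\sigma'g_{12}(v,v'),$$

with value zero at the center. The four sign regions and the center are at mutual distance at least $1/8$. Since $g_{12}$ is bounded and Lipschitz, this function extends to a member of $\mathcal F_2(C)$. Do the same with $g_{13}$ on groups 1 and 3, and with $g_{23}$ on groups 2 and 4.

The sum $\Phi$ of the three functions takes the value $\chi_{sa}\chi_{tb}G(\xi)$ at the point $(\xi,s,t)$. These values are orthogonal, and their second moments sum to at least $H^2j/16$. Since $H\ge d/8$, lemma A.1 and rescaling by $C$ give

$$\sup_{\phi\in\mathcal F_2(1)}\mathbb ES(\phi)^2\ge c\,d^2\log\log(16+m/d^2).$$

With (10), this proves (5). □

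### A.7 KERNELS AND UNKNOWN DIRECTIONS

For proposition 2.5(a), the vectors of sample values of $e_\omega$, $\omega\in\{0,\dots,N-1\}^2$, are orthogonal with squared norm $n$. For $\omega\ne0$, the function $e_\omega/(2\pi\|\omega\|_2)$ is 1-Lipschitz. Let $\beta$ be the largest value of $\phi^\top\Gamma^{-1}\phi$ over these functions. Cauchy–Schwarz gives

$$n^2\le(e_\omega^\top\Gamma e_\omega)(e_\omega^\top\Gamma^{-1}e_\omega)\le4\pi^2\|\omega\|_2^2\,\beta\,e_\omega^\top\Gamma e_\omega.$$

Divide by $\|\omega\|_2^2$ and sum. Since $\sum_\omega e_\omega^\top\Gamma e_\omega=n\operatorname{tr}\Gamma\le n^2$, we obtain $\beta\ge c\sum_{\omega\ne0}\|\omega\|_2^{-2}\ge c\log n$.

For (b), let $h=\lfloor m^{1/d}\rfloor+1$, and choose $m+1$ distinct points of $\{0,1/h,\dots,(h-1)/h\}^d$. Draw $\omega$ uniformly from $[h]^d$ and, independently, $\vartheta$ uniformly from $[0,2\pi]$. The function

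$$\Phi(z)=\frac{\cos(2\pi\,\omega^\top z+\vartheta)}{2\pi h\sqrt d}$$

is 1-Lipschitz and depends on one linear projection. Its values at the chosen points are orthogonal, each with second moment $1/(8\pi^2h^2d)$. Lemma A.1 and (10) complete the proof. □
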